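# Periodisation and dual periodicity in $l_1$-norm minimisation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hill's dual periodicity theorem solves the discrete-time $l_1$-norm minimisation problem with convolution constraints, for coprime polynomial data, when the initial state is associated with an invariant basis. We give a short proof based on summing signals over residue classes modulo the period. Primal optimality then follows from the triangle inequality. Optimality of the periodic dual solutions needs in addition only Bézout's identity and finite-dimensional duality. The original assumptions on zeros on the unit circle and on the size of the period are not required.

*Keywords:* $l_1$-norm minimisation; Duality; Convolution constraints; Periodisation

## 1. Introduction

Consider a scalar discrete-time system, described by two coprime polynomials and started in a given state. We seek input and output signals whose one norms have the least possible sum. The optimal signals generally depend nonlinearly on the initial state, and explicit solutions are scarce. Hill [2, Theorem 6] obtained a family of them from a circulant linear program with $p$ constraints. Suppose a basis is optimal for this program, and the same basis, used for $p$ steps of the original system, multiplies the initial state by some $\lambda\in[0,1)$. Then repeating the basis for ever is optimal, and every maximiser of the circulant dual extends periodically to a maximiser of the infinite dual.

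The proof in [2] certifies the primal solution through an infinite-dimensional alignment condition. It rewrites the dual objective using the Sylvester matrix and a Gohberg–Semencul formula, and identifies the dual of the circulant program by a sequence of linear programming transformations. It then computes the state transition matrix in block form and compares the sign patterns of two basic solutions by an eigenvector argument.

We compare primal solutions directly. Adding up the consecutive blocks of length $p$ of any feasible pair of signals gives a feasible point of the circulant program, at no greater cost. The blocks of Hill's solution are non-negative multiples of one vector, so their sum involves no cancellation, and it is the circulant optimum. Hence no competitor is cheaper. The dual assertion follows because summing blocks is adjoint to periodic extension. The result is Theorem 4, which contains both assertions of Hill's theorem.

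The four programs, the notion of invariant basis, the candidate solution and the scaling by $1-\lambda$ all come from [2], as does the periodic extension of dual feasible points. Summation over residue classes is classical, and is known in signal processing as time-domain aliasing [7]. Proposition 2 uses the standard solution of a linear polynomial equation [5]. What is added here is the use of the summation on the primal side, in place of alignment.

For background on $l_1$ control see [1]. Hill's method is applied to a bifurcation example in [3], and a related estimation problem is treated by duality and dynamic programming in [4]. We know of no earlier proof of the theorem other than that in [2].

## 2. Formulation

### 2.1. Terminology

Sequences are real and indexed from $1$, and $\hat y(z)=\sum_{k\ge1}y_kz^{k-1}$. A finite vector is regarded, when necessary, as a sequence by appending zeros. For pairs $w=(y,x)$ and $w^*=(y^*,x^*)$ put

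$$\|w\|_1=\|y\|_1+\|x\|_1,\qquad \|w^*\|_\infty=\max\{\|y^*\|_\infty,\|x^*\|_\infty\},$$

$$\langle w,w^*\rangle=\sum_k (y_ky_k^*+x_kx_k^*).$$

An operator on sequences acts on a pair componentwise. The optimal value of a program is denoted by $\operatorname{val}$.

### 2.2. The minimisation problem

Throughout, $\hat d$ and $\hat n$ are coprime real polynomials and $l=\max\{\deg\hat d,\deg\hat n\}\ge1$. Let $T$ be the right shift on $l_1$, which multiplies transforms by $z$. Then $D=\hat d(T)$ and $N=\hat n(T)$ are lower-triangular Toeplitz matrices. Write $A(y,x)=Dy+Nx$. For an initial state $b\in\mathbb R^l$ the problem is

$$\mathcal P(b):\qquad \min_{w\in l_1\times l_1}\|w\|_1\quad\text{s.t. }Aw=b.$$

By Bézout's identity there are polynomials $\hat r,\hat s$ with

$$\hat r\hat d+\hat s\hat n=1. \tag{1}$$

In particular $(\hat r(T)b,\hat s(T)b)$ is feasible.

### 2.3. Circulant matrices and periodisation

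Fix an integer $p\ge1$. Let $C(y_1,\dots,y_p)=(y_p,y_1,\dots,y_{p-1})$ be the cyclic shift on $\mathbb R^p$. Put $D_C=\hat d(C)$, $N_C=\hat n(C)$ and $A_C(y,x)=D_Cy+N_Cx$. The *periodisation* $F:l_1\to\mathbb R^p$ is given by

$$(Fy)_k=\sum_{m\ge0}y_{k+mp},\qquad 1\le k\le p.$$

The circulant program is

$$\mathcal P_{\rm per}(b;p):\qquad \min_{u\in\mathbb R^p\times\mathbb R^p}\|u\|_1\quad\text{s.t. }A_Cu=Fb.$$

In [2] it is assumed that $p\ge2l$, and then $Fb$ is just $b$ followed by zeros.

**Proposition 1.** *We have $FA=A_CF$ and $\|Fw\|_1\le\|w\|_1$ for all $w\in l_1\times l_1$. Thus $F$ takes feasible points of $\mathcal P(b)$ to feasible points of $\mathcal P_{\rm per}(b;p)$ without increasing the cost.*

**Proof.** The definitions give $FT=CF$, so $FD=D_CF$ and $FN=N_CF$. The norm bound is the triangle inequality. $\square$

## 3. Duality

This section is not needed for the primal assertion of Theorem 4.

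### 3.1. The dual programs $\mathcal D(b)$ and $\mathcal D_{\rm per}(b;p)$

Choose any $\tilde w$ feasible for $\mathcal P(b)$. The two dual programs are

$$\mathcal D(b):\qquad \max_{w^*=(y^*,x^*)\in l_\infty\times l_\infty}\langle\tilde w,w^*\rangle\quad\text{s.t. }N^{\mathsf T}y^*=D^{\mathsf T}x^*,\ \ \|w^*\|_\infty\le1,$$

$$\mathcal D_{\rm per}(b;p):\qquad \max_{u^*=(y^*,x^*)\in\mathbb R^p\times\mathbb R^p}\langle F\tilde w,u^*\rangle\quad\text{s.t. }N_C^{\mathsf T}y^*=D_C^{\mathsf T}x^*,\ \ \|u^*\|_\infty\le1.$$

**Proposition 2.** *The equality constraint of $\mathcal D(b)$ holds if and only if $w^*$ annihilates $\ker A$. That of $\mathcal D_{\rm per}(b;p)$ holds if and only if $u^*$ annihilates $\ker A_C$.*

**Proof.** Polynomials in $T$ commute, so $(Nq,-Dq)\in\ker A$ for every $q\in l_1$. Conversely, if $Dy=-Nx$, then by (1) the sequence $q=\hat s(T)y-\hat r(T)x$ satisfies $Nq=y$ and $-Dq=x$. The first assertion now follows from

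$$\langle(Nq,-Dq),w^*\rangle=\langle q,N^{\mathsf T}y^*-D^{\mathsf T}x^*\rangle.$$

For the second, replace $T$ by $C$ and $l_1$ by $\mathbb R^p$. $\square$

Consequently either dual objective can be evaluated using any feasible point of the corresponding primal program.

*Remark.* The objective displayed in [2] results from one particular choice of $\tilde w$. Let $D_{LT},D_{UT}$ be the upper and lower halves of the leading $2l\times l$ block of $D$, and similarly for $N$. The choice is $\tilde w=(N_{UT}\beta,-D_{UT}\beta)$, where $(D_{LT}N_{UT}-N_{LT}D_{UT})\beta=b$. This pair is feasible because upper-triangular Toeplitz matrices commute, and $F\tilde w=\tilde w$ for $p\ge l$. So our programs agree with those of [2]. We make no further use of this formula.

### 3.2. Comparison of the optimal values

We use the following standard form of the Hahn–Banach theorem [6, Section 5.8]. If $K$ is a subspace of a finite-dimensional real normed space and $a$ is a point of that space, then

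$$\min_{h\in K}\|a+h\|=\max\{\langle a,\phi\rangle:\ \phi\in K^\perp,\ \|\phi\|_*\le1\}, \tag{2}$$

where $\|\cdot\|_*$ is the dual norm. Let $E:\mathbb R^p\to l_\infty$ denote periodic extension. Grouping terms by residue class gives $\langle w,Eu^*\rangle=\langle Fw,u^*\rangle$.

**Proposition 3.** *If $u^*$ is feasible for $\mathcal D_{\rm per}(b;p)$, then $Eu^*$ is feasible for $\mathcal D(b)$ with the same objective value. Moreover*

$$\operatorname{val}\mathcal P_{\rm per}(b;p)=\operatorname{val}\mathcal D_{\rm per}(b;p)\le\operatorname{val}\mathcal D(b)\le\operatorname{val}\mathcal P(b). \tag{3}$$

**Proof.** If $h\in\ker A$ then $Fh\in\ker A_C$, so $\langle h,Eu^*\rangle=\langle Fh,u^*\rangle=0$. Also $\|Eu^*\|_\infty=\|u^*\|_\infty$ and $\langle\tilde w,Eu^*\rangle=\langle F\tilde w,u^*\rangle$. With Proposition 2 this proves the first statement, and hence the first inequality in (3). The equality is (2) with $K=\ker A_C$ and $a=F\tilde w$. Finally, for $w$ feasible for $\mathcal P(b)$ and $w^*$ feasible for $\mathcal D(b)$, we have $\langle\tilde w,w^*\rangle=\langle w,w^*\rangle\le\|w\|_1$. $\square$

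## 4. Basis vectors and state transitions

### 4.1. Basic solutions

Let $D_p,N_p$ be the leading $p\times p$ blocks of $D,N$. A *basis vector* $B$ is a selection of $p$ of the $2p$ coordinates of $\mathbb R^p\times\mathbb R^p$ such that the corresponding columns of $[D_p\ N_p]$ form a non-singular matrix $Z$. Let $Y$ consist of the same columns of $[D_C\ N_C]$.

For $b\in\mathbb R^l$, the *basic solution* $u(b)\in\mathbb R^p\times\mathbb R^p$ is the unique pair supported on $B$ for which $Au(b)$ and $b$ have the same first $p$ entries. Both sequences vanish after position $p+l$, so

$$Au(b)=b-T^pGb \tag{4}$$

defines a linear map $G:\mathbb R^l\to\mathbb R^l$. The vector $Gb$ is the state reached after $p$ steps. Applying $F$ to (4) shows that, for $p\ge l$, $G$ is the leading $l\times l$ block of $I-YZ^{-1}$, which is the form it takes in [2].

### 4.2. Invariance

As usual, $B$ is *optimal* for $\mathcal P_{\rm per}(b;p)$ if $Y$ is non-singular and the unique feasible point of that program supported on $B$ is a minimiser. Degenerate bases are allowed.

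**Definition 1** (Hill [2]). The basis vector $B$ is *invariant* if $G$ has an eigenvector $v$, with eigenvalue $\lambda\in[0,1)$, such that $B$ is optimal for $\mathcal P_{\rm per}(v;p)$. Such a $v$ is a *dual-periodic initial state*. It is *attracting* if all other eigenvalues of $G$ have modulus less than $\lambda$.

## 5. Optimal solutions at dual-periodic initial states

**Theorem 4.** *Let $B$ be an invariant basis vector, with dual-periodic initial state $v$ and eigenvalue $\lambda\in[0,1)$, and put $u=u(v)$.*

1. *The concatenation $w$ of the blocks $u,\lambda u,\lambda^2u,\dots$ is optimal for $\mathcal P(v)$.*
2. *For every $u^*\in\arg\max\mathcal D_{\rm per}(v;p)$, the periodic extension $Eu^*$ belongs to $\arg\max\mathcal D(v)$.*

**Proof.** We have $w=\sum_{m\ge0}\lambda^mT^{mp}u\in l_1\times l_1$, with $\lambda^0=1$. By (4),

$$Aw=\sum_{m\ge0}\lambda^mT^{mp}(v-\lambda T^pv)=v,$$

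so $w$ is feasible. Since $\lambda\ge0$,

$$Fw=\frac{u}{1-\lambda},\qquad \|w\|_1=\frac{\|u\|_1}{1-\lambda}=\|Fw\|_1.$$

The pair $Fw$ is supported on $B$ and, by Proposition 1, is feasible for $\mathcal P_{\rm per}(v;p)$. As $B$ is optimal, $Fw$ is a minimiser of that program. Hence every $w'$ feasible for $\mathcal P(v)$ satisfies

$$\|w'\|_1\ge\|Fw'\|_1\ge\|Fw\|_1=\|w\|_1,$$

which proves the first assertion.

The two ends of (3), for $b=v$, are now both equal to $\|w\|_1$. So $\mathcal D_{\rm per}(v;p)$ and $\mathcal D(v)$ have the same value, and by Proposition 3 the extension $Eu^*$ is feasible and attains it. $\square$

This is Theorem 6 of [2], without the assumptions that $p\ge2l$ and that $\hat d,\hat n$ have no zeros on the unit circle.

### 5.1. Cones of initial states

The further solutions found in [2, Section 5.1] for an attracting state follow quickly. For such a state $G$ has spectral radius $\lambda<1$.

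**Corollary 5.** *In the setting of Theorem 4, suppose that $G$ has spectral radius less than $1$. Let $b\in\mathbb R^l$ be such that, for all $m\ge0$, each non-zero component of $u(G^mb)$ has the same sign as the corresponding component of $u(v)$. Then the concatenation $w$ of $u(b),u(Gb),u(G^2b),\dots$ is optimal for $\mathcal P(b)$, and $Eu^*$ is optimal for $\mathcal D(b)$ for every $u^*\in\arg\max\mathcal D_{\rm per}(v;p)$.*

**Proof.** The series $w=\sum_{m\geq0}T^{mp}u(G^mb)$ converges in $l_1\times l_1$, and (4) telescopes to $Aw=b$. Since $u(v)/(1-\lambda)$ is optimal for $\mathcal P_{\rm per}(v;p)$, the equality in (3) gives $\langle u(v),u^*\rangle=\|u(v)\|_1$. Thus $u^*$ agrees with $\operatorname{sgn}u(v)$ on the support of $u(v)$, and so $\langle w,Eu^*\rangle=\|w\|_1$. The dual constraints do not involve the initial state, so $Eu^*$ is feasible for $\mathcal D(b)$. The last inequality in (3) shows that both $w$ and $Eu^*$ are optimal. $\square$

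Replacing $v$ by $-v$ gives the opposite cone. By the Cayley–Hamilton theorem, these optimal signals have rational transforms with denominator $\det(I-z^pG)$.

### 5.2. Example

Take $\hat d=8-z-6z^2$, $\hat n=1+2z$ and $p=l=2$, and let $B$ select $y_1$ and $x_2$. Then

$$Z=\begin{bmatrix}8&0\\-1&1\end{bmatrix},\qquad Y=\begin{bmatrix}2&2\\-1&1\end{bmatrix},\qquad G=\begin{bmatrix}1/2&-2\\0&0\end{bmatrix}.$$

The state $v=(8,0)$ is an eigenvector with $\lambda=1/2$, and $u(v)$ has $y_1=x_2=1$. The constraints of $\mathcal P_{\rm per}(v;2)$ are

$$2y_1-y_2+x_1+2x_2=8,\qquad -y_1+2y_2+2x_1+x_2=0.$$

The first forces a cost of at least $4$, which $2u(v)$ attains, so $B$ is invariant. By Theorem 4, $\mathcal P(v)$ is solved by

$$\hat y(z)=\frac1{1-z^2/2},\qquad \hat x(z)=\frac z{1-z^2/2}.$$

The pair $y^*=(1,-1/2)$, $x^*=(1/2,1)$ is feasible for $\mathcal D_{\rm per}(v;2)$ with objective value $4$, so its periodic extension solves $\mathcal D(v)$. Corollary 5 applies whenever $-b_1/8\le b_2\le b_1/4$, and gives $\operatorname{val}\mathcal P(b)=b_1/2$ on that cone.

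## 6. Conclusions

For every period, the circulant program is a relaxation of the infinite problem, obtained by periodising the signals. An invariant basis supplies a feasible solution that periodises without cancellation to a circulant minimiser. The relaxation is then exact, which gives both parts of Hill's theorem. The argument does not address the existence of invariant bases, or the conjecture recorded in [2] that optimal signals always have rational transforms.
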